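\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\gfix}{\gamma_{\mathrm{fix}}}

\begin{document}

\title{Hitting-Time Bounds on Adaptive Coupling Gains in Fully Distributed State Estimation and Cooperative Stabilization of LTI Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully distributed estimators and controllers replace a coupling gain computed from the communication graph by gains that the nodes adapt online. This paper asks how large those gains become in the output-estimation strategy of Duan, Lv, Wen and Ogorza{\l}ek on strongly connected directed graphs. The answer is expressed through the largest mean time $H$ that a random walk needs to reach a measurement. First, fix a noise-free linear time-invariant (LTI) plant and feedback matrices that meet the Hurwitz conditions of the strategy. For bounded initial data, the gains are $O(H)$ and the estimation errors are $O(H^{3/2})$, uniformly in the graph. On every graph with large $H$, an unstable first-order plant attains both orders from zero initial estimates. Next, consider noise-free estimation of an exponentially unstable plant of any order measured at one node. The worst limit gain of node $i$ from arbitrarily small initial errors and gains is of order $z_i^2$, where $z>0$ solves $Lz^3=z$ for a grounded Laplacian $L$. The largest of these gains can exceed the stability threshold for fixed gains by a factor of order $N$ on directed graphs with $N$ nodes, and of order $\log N$ on undirected graphs. Neither order can be exceeded.
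\end{abstract}

\section{Introduction}\label{s1}

When several nodes observe and control one plant, each of them must combine its own data with messages from its neighbors. The weight placed on those messages is the coupling gain. A gain that is too small lets the estimation errors of an unstable plant diverge, while a large gain calls for a short integration step and frequent communication. The right value depends on the whole graph, which no node knows. Fully distributed designs therefore let each node raise its gain until its disagreement with its neighbors disappears. The cost of such a design depends on where this process stops.

\subsection{Literature Review and Motivations}

Adaptive consensus protocols for linear agents on directed graphs were given by Li et al.\ \cite{li}. Lv et al.\ \cite{lv} added a quadratic function of the local consensus error to the adaptive gain, and used a quadratic leakage term against disturbances. For a plant shared by several nodes, Kim et al.\ \cite{kim} developed a self-organized controller on undirected graphs. Duan et al.\ \cite{duan} treated directed graphs by letting every node estimate all measurements with an adaptive law of the type in \cite{lv}. Later developments include separately designed observers and controllers on undirected graphs \cite{cao}, and adaptive synchronization under bounded disturbances \cite{ssn}.

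One advantage put forward in \cite{duan}, on the basis of simulations, is that the adaptive gain is smaller than the fixed gains of earlier estimators. The convergence theory does not settle how small it is. The Lyapunov functions in \cite{lv,duan} yield upper bounds that involve a diagonal scaling of the Laplacian and a sum over all nodes, with no matching lower bounds. For a related class of adaptive laws, Sun et al.\ \cite[Remark 2]{sun} point out that formulas for the limit gains are hard to obtain, and their estimate contains an integral of the unknown trajectory. For a single adaptive gain, Townley \cite{townley} studied when the limit is stabilizing. We know of no result that determines the order of the gains in \cite{duan} as a function of the graph.

The usual rules for fixed gains suggest that this order is the reciprocal of the smallest eigenvalue of a grounded Laplacian. In general it is not, and a hitting time must be used instead. Hitting times are known to describe the steady-state disagreement of linear consensus under noise \cite{jo}. They appear here for another reason: the correction term in \cite{duan} is cubic in the consensus error, so the error system resembles a porous medium equation on the graph. We borrow two ideas from the theory of that equation. These are its separable solutions \cite{ap} and the pointwise estimates for the associated sublinear elliptic equation \cite{bk,gv}.

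\subsection{Contributions}

The strategy of \cite{duan} is analyzed on an arbitrary strongly connected graph with hitting time $H$ (Definition \ref{def1}). Constants may depend on the plant, including its number of sensors, and on the feedback matrices. They do not depend on the graph.

\begin{enumerate}
\item Under the Hurwitz conditions of \cite{duan} and for bounded initial data, the noise-free gains are $O(H)$ and the estimation errors are $O(H^{3/2})$. The error bound persists under leakage and under bounded disturbances, provided the measurement noise has a bounded derivative ({\bf Theorem \ref{thm1}}).

\item On every graph with large $H$, an unstable first-order plant attains both orders, in estimation and also in stabilization with a suitably placed actuator. In estimating this plant, no other rule for the gains of the same estimator keeps the overshoot polynomial in $H$ with gains $o(H/\log H)$ ({\bf Theorems \ref{thm2} and \ref{thm3}}).

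\item For noise-free estimation of an exponentially unstable plant measured at one node, the worst limit gain from arbitrarily small initial errors and gains is determined at every node, up to constant factors. It does not depend on the adaptation rate ({\bf Theorem \ref{thm4}}).

\item In the same setting, the worst ratio of the largest such gain to the fixed-gain threshold is of order $N$ on directed graphs and of order $\log N$ on undirected graphs. For first-order plants, the largest limit gain is at least that threshold for almost every initial condition ({\bf Theorem \ref{thm5}}).
\end{enumerate}

\subsection{Organization and Notations}

Section \ref{s2} states the problem. Sections \ref{s3} and \ref{s4} give the upper and lower bounds. Section \ref{s5} describes the gain of each node, and Section \ref{s6} makes the comparison with fixed gains. Examples and conclusions follow in Sections \ref{s7} and \ref{s8}. Proofs are collected in Section \ref{s9}.

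We write $|\cdot|$ for the Euclidean norm and its induced norm, and $\one$ for the all-ones vector. Inequalities and powers of vectors in $\mathbb{R}^N$ are taken entrywise. If $u=(u_1,\ldots,u_N)$ is a list of vectors and $P$ is an $N\times N$ matrix, then $(Pu)_i=\sum_mP_{im}u_m$, and $[u]\in\mathbb{R}^N$ has entries $|u_i|$. The $L^p$ norm on a time interval $[0,T]$ is $\|\cdot\|_p$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants.

\section{Problem Formulation}\label{s2}

\subsection{Model Description}

Let $\cV=\{1,\ldots,N\}$ with $N\ge2$. The nodes that carry a sensor form a set $\cS\subseteq\cV$ of size $q\ge1$. The plant is
\begin{equation}\label{plant}
\dot x=Ax+\sum_{i\in\cV}B_iu_i+\omega,\quad y_j=C_jx+\nu_j,\quad j\in\cS,
\end{equation}
where $B_i=0$ if node $i$ has no actuator. Each $y_j$ may be a vector. The disturbance $\omega$, the stacked noise $\nu$ and its derivative $\dot\nu$ are continuous and bounded. The plant is called noise-free if $\omega=0$ and $\nu=0$.

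\subsection{Graph Theory}

Set $a_{im}=1$ if node $i$ receives messages from node $m\ne i$, and $a_{im}=0$ otherwise. The Laplacian is given by $(\cL u)_i=\sum_ma_{im}(u_i-u_m)$.

\begin{assumption}\label{as1}
Every node can be reached from every other node along a directed path.
\end{assumption}

For $j\in\cS$, put
\[
\alpha_j=(a_{1j},\ldots,a_{Nj})^T,\quad \cA^j=\mathrm{diag}(\alpha_j),\quad \cL^j=\cL+\cA^j.
\]
The matrix $\cL^j$ is irreducible, and it is a non-singular M-matrix \cite[Lemma 1]{duan}. Any such matrix has a nonnegative inverse. It also has a real eigenvalue $\lambda_1>0$ with positive left and right eigenvectors, and all its eigenvalues have real part at least $\lambda_1$ \cite{bp}. Multiplication by the left eigenvector shows that, for $u>0$,
\begin{equation}\label{cw}
\min_i\frac{(\cL^ju)_i}{u_i}\le\lambda_1(\cL^j)\le\max_i\frac{(\cL^ju)_i}{u_i}.
\end{equation}

\begin{definition}\label{def1}
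Let $h^j=(\cL^j)^{-1}\one$. The hitting time of the network is
\[
H=\max_{j\in\cS}\max_{i\in\cV}h^j_i.
\]
\end{definition}

To interpret $H$, regard the measurement $y_j$ as an extra vertex, heard by the nodes $i$ with $a_{ij}=1$. Let a walker jump at unit rate to each vertex that its current node hears. Then $h_i^j$ is its mean time to reach $y_j$ from node $i$.

\begin{lemma}\label{lem1}
Let Assumption \ref{as1} hold and let $j,l\in\cS$.
\begin{enumerate}
\item We have $(\cL^j)^{-1}\alpha_j=\one\le h^j$ and $(\cL^j)^{-1}\cA^lh^l\le2H\one$.
\item Let $u,\bar u\in\mathbb{R}^N$. If $(\cL^ju)_i\le(\cL^j\bar u)_i$ whenever $u_i>\bar u_i$, then $u\le\bar u$.
\end{enumerate}
\end{lemma}

Appendix \ref{ap1} contains the proof.

\subsection{Estimator and Controller Structure}

Given feedback matrices $K_i$ and $F_j$, define
\begin{gather*}
\bar A=A+\sum_{i\in\cV}B_iK_i,\\
A_o=A+\sum_{j\in\cS}F_jC_j,\qquad A_c=\bar A+\sum_{j\in\cS}F_jC_j.
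\end{gather*}
In the strategy of \cite{duan}, node $i$ runs
\begin{equation}\label{est}
\begin{aligned}
\dot{\hat y}_{ij}&=-k_{ij}\zeta_{ij}+C_j\bar A\hat x_i,\qquad j\in\cS,\\
\zeta_{ij}&=\sum_ma_{im}(\hat y_{ij}-\hat y_{mj})+a_{ij}(\hat y_{ij}-y_j),\\
\dot{\hat x}_i&=\bar A\hat x_i+\sum_{j\in\cS}F_j(C_j\hat x_i-\hat y_{ij}),\qquad u_i=K_i\hat x_i,
\end{aligned}
\end{equation}
with the coupling gains
\begin{equation}\label{law}
\begin{aligned}
k_{ij}&=\gamma_i+\psi_{ij},\qquad \psi_{ij}=\mu|\zeta_{ij}|^2,\\
\dot\gamma_i&=\sum_{j\in\cS}\psi_{ij}-\epsilon(\gamma_i-1)^2.
\end{aligned}
\end{equation}
Here $\mu>0$ is the adaptation rate. The basic law has $\epsilon=0$ and $\gamma_i(0)\ge0$. The robust law has $\epsilon>0$ and $\gamma_i(0)\ge1$. These lower bounds on $\gamma_i$ persist in time. Pure state estimation is the case in which all $K_i$ vanish.

\begin{assumption}\label{as2}
The matrices $A_o$ and $A_c$ are Hurwitz.
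\end{assumption}

\begin{remark}
In pure estimation, Assumption \ref{as2} can be met for every jointly detectable plant. For stabilization, $\bar A$ must be Hurwitz too, which gives the hypothesis of \cite[Theorem 3]{duan}. We assume that such matrices are given. They define a stable stabilizing controller, so their existence requires parity interlacing \cite{youla}. Contrary to \cite[Theorem 4]{duan}, controllability and observability do not suffice, as the plant $(s-1)/((s-2)(s+1))$ shows.
\end{remark}

Let $\tilde x_i=\hat x_i-x$, $\tilde y_{ij}=\hat y_{ij}-y_j$ and $\chi=\cL\tilde x$. The size of the data is the least $\rho\ge0$ such that $\gamma_i(0)\le\rho^2$ and
\begin{gather*}
|\tilde x_i(0)|,\ |\chi_i(0)|,\ |\zeta_{ij}(0)|\le\rho/\sqrt\mu,\\
|\omega(t)|,\ |\nu(t)|,\ |\dot\nu(t)|\le\rho/\sqrt\mu
\end{gather*}
for all $i$, $j$ and $t$. Bounded initial data means bounded $\rho$. If all estimates start at zero, then $\chi(0)=0$ and $\zeta_{ij}(0)=-a_{ij}y_j(0)$, so $\rho$ does not depend on the graph.

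The letters $c,c_0,c_1,\ldots$ denote positive \emph{plant constants}. These depend only on $A$, $\bar A$, $\sum_i|B_iK_i|$, $q$ and the matrices $C_j,F_j$. In particular, they do not otherwise depend on $N$, and they are independent of the graph, $\mu$, $\epsilon$, $\rho$ and $T$. The value of $c$ may change from line to line.

\begin{problem}\label{prob}
Determine how the coupling gains and the transient errors of \eqref{plant}, \eqref{est}, \eqref{law} depend on the graph, up to plant constants. Compare these gains with the fixed gains that stabilize the same estimator.
\end{problem}

\section{Upper Bounds on Gains and Errors}\label{s3}

A superscript $j$ denotes a list over all nodes, as in $\zeta^j=(\zeta_{1j},\ldots,\zeta_{Nj})$. Put
\begin{gather*}
v_{ij}=k_{ij}\zeta_{ij},\qquad \eta=\sum_mB_mK_m\tilde x_m+\omega,\\
w_{ij}=C_j(\bar A\tilde x_i-\eta)-\dot\nu_j,\qquad f^j=\cL^jw^j.
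\end{gather*}
Then $\dot x=\bar Ax+\eta$, $\zeta^j=\cL^j\tilde y^j$, and
\begin{align}
\dot{\tilde x}_i&=A_c\tilde x_i-\sum_{j\in\cS}F_j(\tilde y_{ij}+\nu_j)-\eta,\label{xerr}\\
\dot{\tilde y}_{ij}&=-v_{ij}+w_{ij},\qquad \dot\zeta^j=-\cL^jv^j+f^j.\label{yerr}
\end{align}

\begin{theorem}\label{thm1}
Let Assumptions \ref{as1} and \ref{as2} hold, and put $R=(H+\rho^2)^{1/2}$. Every solution of \eqref{plant}, \eqref{est}, \eqref{law} exists for all $t\ge0$ and has the following properties, for all $i$, $j$ and $t$.
\begin{enumerate}
\item We have
\[
\psi_{ij}(t)\le cR^2,\qquad |\tilde x_i(t)|\le cHR/\sqrt\mu.
\]
If $\bar A$ is Hurwitz, then $|x(t)|\le c(|x(0)|+HR/\sqrt\mu)$.
\item If $\epsilon>0$, then $\gamma_i(t)\le\max\{\gamma_i(0),1+cR/\sqrt\epsilon\}$.
\item If $\epsilon=0$ and the plant is noise-free, then
\[
k_{ij}(t)\le c(H+\rho^2),
\]
each $\gamma_i$ converges, and $\tilde x_i$ and $\tilde y_{ij}$ tend to zero.
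\end{enumerate}
\end{theorem}

Appendix \ref{ap2} contains the proof. Convergence itself is due to \cite{duan}, and the new content is the dependence on the graph. The proof uses the storage function of \cite{lv}, but it does not add the storage functions of different nodes. Each one is integrated in time separately. The resulting inequality couples the norms $\|v_{ij}\|_2$ of neighboring nodes through $\cL^j$, and Lemma \ref{lem1} bounds its solutions.

\section{Lower Bounds on Every Graph}\label{s4}

With one sensing node $j$, we write $L=\cL^j$, $h=h^j$, and omit $j$ from the other variables. Fix a node $s$ with $h_s=H$, and consider
\begin{equation}\label{scalar}
\dot x=ax+u_s,\quad y=x,\quad K_s=-b,\quad F=-\ell,
\end{equation}
where $\ell>a>0$ and $0\le b\le2a$. Assumption \ref{as2} holds. The choice $b=0$ is pure estimation, and $a<b\le2a$ is stabilization by an actuator at node $s$.

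\begin{theorem}\label{thm2}
Apply \eqref{est}, \eqref{law} to \eqref{scalar}, with zero initial estimates, $x(0)\ne0$, $\gamma_i(0)\le\gamma_0$ and any $\epsilon\ge0$. There are $c_0>0$, depending only on $(a,b,\ell)$, and $H_0$, depending also on $\mu x(0)^2$ and $\gamma_0$, with the following property. On every graph satisfying Assumption \ref{as1} and $H\ge H_0$, there is a time $T$ at which
\begin{gather*}
\max_i\psi_i(T)\ge c_0H,\\
\min\{|x(T)|,|\tilde x_s(T)|\}\ge c_0H^{3/2}/\sqrt\mu.
\end{gather*}
If $\epsilon=0$, then also $\max_i\gamma_i(T)\ge c_0H$.
\end{theorem}

Thus the orders $H$ and $H^{3/2}$ in Theorem \ref{thm1} are attained. The reason is that an error of size $E$ produces gains of order at most $E^{2/3}$. Until these gains approach $H$, the estimate at node $s$ captures only a small fraction of the growing state.

\begin{remark}
For fixed $\epsilon>0$ and fixed initial data, Theorem \ref{thm1} gives $\gamma_i=O(\sqrt H)$. Under the conditions of Theorem \ref{thm2}, some $\psi_i$ still reaches order $H$. With leakage, $\gamma_i$ alone can therefore greatly understate the gain that multiplies the consensus error.
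\end{remark}

The next result limits what another adaptive law could save.

\begin{theorem}\label{thm3}
Let Assumption \ref{as1} hold. Apply \eqref{est} to \eqref{scalar} with $b=0$ and zero initial estimates. Replace \eqref{law} by any continuous gains with $0\le k_i(t)\le\bar k$, where $\bar k>0$. Then
\[
\sup_t|\tilde x_s(t)|\ge\tfrac12|x(0)|\exp\big(aH/(4\bar k)\big).
\]
\end{theorem}

Both theorems are proved in Appendix \ref{ap3}. By Theorem \ref{thm3}, an overshoot polynomial in $H$ requires $\bar k=\Omega(H/\log H)$, even if the gains are chosen with full knowledge of the graph. For this plant, the basic law is within a logarithmic factor of that requirement.

\section{Gain Profile in Pure State Estimation}\label{s5}

We now determine how the gains are distributed among the nodes. The dimensions of the state and of the measurement are arbitrary.

\begin{assumption}\label{as3}
There is one sensing node, all $K_i$ vanish, $\epsilon=0$, the plant is noise-free, and $A$ has an eigenvalue with positive real part.
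\end{assumption}

To remove the direct contribution of the initial data, define the \emph{intrinsic gain} of node $i$ by
\[
\gamma_i^\star=\lim_{\delta\downarrow0}\ \sup\{\gamma_i(\infty):\rho\le\delta\}.
\]
Multiplying the plant state and all estimates by $\sqrt\mu$ reduces the system to the case $\mu=1$ without changing the gains or $\rho$. Hence $\gamma_i^\star$ is independent of $\mu$.

\begin{lemma}\label{lem2}
Let Assumption \ref{as1} hold with one sensing node. The equation
\begin{equation}\label{profile}
Lz^3=z
\end{equation}
has exactly one solution $z>0$, and
\[
\tfrac23h_i\le z_i^2\le h_i^{2/3}H^{1/3}.
\]
\end{lemma}

This is a discrete form of the estimates in \cite{bk,gv}. Appendix \ref{ap4} gives a proof for directed graphs.

The vector $z$ reduces the nonlinear network exactly to one adaptive estimator. Let $(\varphi,\phi,g)$, with $g\ge0$, solve
\begin{equation}\label{reduced}
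\begin{aligned}
\dot\varphi&=A_o\varphi-F\phi,\\
\dot\phi&=CA\varphi-(g+\mu|\phi|^2)\phi,\qquad \dot g=\mu|\phi|^2,
\end{aligned}
\end{equation}
and set
\begin{equation}\label{sep}
\tilde x_i=z_i^3\varphi,\qquad \tilde y_i=z_i^3\phi,\qquad \gamma_i=z_i^2g.
\end{equation}
By \eqref{profile}, we have $\zeta_i=z_i\phi$, $\psi_i=z_i^2\mu|\phi|^2$ and $v_i=z_i^3(g+\mu|\phi|^2)\phi$. Thus \eqref{sep} solves \eqref{law}--\eqref{yerr}.

Associate with \eqref{reduced} the matrix
\[
M(g)=\begin{bmatrix}A_o&-F\\CA&-gI\end{bmatrix}.
\]
Let $g_*$ be the infimum of the $g>0$ for which $M(g)$ has no eigenvalue with positive real part. Put
\[
\kappa=\sup_{\operatorname{Re}\lambda\ge0}|CA(\lambda I-A_o)^{-1}F|.
\]
Under Assumptions \ref{as2} and \ref{as3}, $0<g_*\le\kappa<\infty$; see Appendix \ref{ap5}.

\begin{theorem}\label{thm4}
Let Assumptions \ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item Every solution satisfies, for all $i$ and $t$,
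\[
k_i(t)\le c(z_i^2+\rho^2),\qquad |\tilde x_i(t)|\le c(z_i^3+\rho h_i)/\sqrt\mu.
\]
\item For each $\delta\in(0,1)$, there is a nonempty open set of initial errors such that, for all sufficiently small initial gains, $\rho<\delta$ and
\[
\gamma_i(\infty)\ge(1-\delta)g_*z_i^2\quad\text{for all }i.
\]
\end{enumerate}
Consequently,
\begin{equation}\label{intrinsic}
g_*z_i^2\le\gamma_i^\star\le cz_i^2,\qquad \tfrac23g_*H\le\max_i\gamma_i^\star\le cH.
\end{equation}
\end{theorem}

Appendix \ref{ap5} contains the proof. The required smallness of the initial gains in part 2 may depend on the graph. Theorem \ref{thm2} has no such restriction, but it concerns first-order plants.

\section{Comparison with Fixed Coupling Gains}\label{s6}

Replace every $k_i$ in \eqref{est} by one constant $\gamma>0$. Let $\gfix$ be the infimum of the values for which the resulting linear error system is asymptotically stable, and write $\lambda_1=\lambda_1(L)$.

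\begin{theorem}\label{thm5}
Let Assumptions \ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item We have $g_*/\lambda_1\le\gfix\le\kappa/\lambda_1$. For almost every joint choice of initial errors and positive initial gains,
\[
\max_i\gamma_i(\infty)\ge g_*/\lambda_1.
\]
For the plant \eqref{scalar} with $b=0$, the right side equals $\gfix$.
\item Up to plant constants,
\[
\frac{\max_i\gamma_i^\star}{\gfix}\asymp\lambda_1H.
\]
\item We have $1\le\lambda_1H\le N$. For every odd $N\ge5$, some directed graph has $\lambda_1H\ge(N-1)/8$.
\item On undirected graphs, $\lambda_1H\le1+\frac12\ln N$. For every $N=2^{D+1}$ with $D\ge1$, some undirected graph has $\lambda_1H\ge D/12$.
\end{enumerate}
\end{theorem}

Appendix \ref{ap6} contains the proof. The upper bounds on $\lambda_1H$ use standard Markov chain arguments; see \cite{af}. The almost-everywhere statement follows the viewpoint of \cite{townley}.

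\begin{remark}
Consider \eqref{scalar} with $b=0$ on the directed graphs constructed for part 3. They have $\lambda_1\ge1/4$ and $H\asymp N$, so the fixed gain $5g_*$ is stabilizing for every $N$. Start the basic law at this gain, with zero estimates and a fixed $x(0)\ne0$. By Theorems \ref{thm1} and \ref{thm2}, it raises the largest gain to order $N$, although no increase was needed for stability. In return, its peak error is of order $N^{3/2}$, whereas that of the fixed gain is at least exponential in $N$ by Theorem \ref{thm3}.
\end{remark}

These results do not conflict with the simulations in \cite{duan}. Those use nilpotent state matrices, and they compare $\gamma_i$ with the design gains of other estimators.

\section{Examples}\label{s7}

The following examples are computed analytically. Node 1 is the sensing node, $N\ge4$, and Assumptions \ref{as2} and \ref{as3} hold.

\vspace{6pt}
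{\bf Example 1:} Take the ring $1\to2\to\cdots\to N\to1$, the topology of the first example in \cite{duan}. Here $(Lu)_1=u_1-u_N$, $(Lu)_2=2u_2-u_1$, and $(Lu)_i=u_i-u_{i-1}$ otherwise. Thus
\[
h_i=N+i-2\quad(i\ge2),\qquad H=h_1=2N-1.
\]
Every node has $\gamma_i^\star\asymp N$. By \eqref{cw}, $\lambda_1\le1/N$, so the largest limit gain is at least $g_*N$ for almost every initial condition.

For comparison, the gain bound obtained from the Lyapunov function in the proof of \cite[Theorem 1]{duan} is at least the constant $\beta$ chosen there. In the notation of that proof, $\beta\ge2\bar g_0^2N/(\lambda_0g_0)$. Testing with the right eigenvector of $L$ gives $\lambda_0\le2\bar g_0\lambda_1$, and therefore $\beta\ge N/\lambda_1\ge N^2$.

\vspace{6pt}
{\bf Example 2:} Add the edges $N\to i$, $2\le i\le N-1$, to the ring. The differences $\Delta_i=h_N-h_i$ satisfy $\Delta_{N-1}=1$ and $\Delta_{i-1}=2\Delta_i+1$ for $3\le i\le N-1$. Hence $H\ge1+\Delta_2=2^{N-2}$. Adding these links raises the largest intrinsic gain from order $N$ to order at least $2^N$.

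\vspace{6pt}
{\bf Example 3:} Take the undirected path through $1,\ldots,N$. Then $(L^{-1})_{im}=\min\{i,m\}-1$ for $i,m\ge2$. The entries in the first row and column equal 1, except that $(L^{-1})_{11}=2$. Therefore $h_i\asymp Ni$. Lemma \ref{lem2} gives $z_i^3=O(N^2i)$, and $z_m\asymp N$ for $m\ge N/2$. Keeping only those $m$ in $z^3=L^{-1}z$ gives the matching lower bound. Thus
\[
\gamma_i^\star\asymp N^{4/3}i^{2/3}.
\]
The intrinsic gains range from order $N^{4/3}$ near the sensor to order $N^2$ at the far end.

\section{Conclusion}\label{s8}

Under its Hurwitz conditions and for bounded initial data, the basic strategy of \cite{duan} has noise-free gains $O(H)$ and estimation errors $O(H^{3/2})$. Unstable first-order plants attain both orders on every graph with large $H$. For noise-free estimation of an exponentially unstable plant measured at one node, the equation $Lz^3=z$ gives the order of each intrinsic gain, and $\lambda_1H$ gives the order of the ratio of the largest one to the fixed-gain threshold. The best dependence on the number of sensors is not determined here. Neither are the exact orders for plants whose unstable modes lie on the imaginary axis.

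\section{Appendices}\label{s9}

We multiply the plant state, the estimates and the disturbances by $\sqrt\mu$, and so assume $\mu=1$ throughout.

\subsection{Proof of Lemma \ref{lem1}}\label{ap1}

Since $\cL^j\one=\alpha_j\le\one$, we have $(\cL^j)^{-1}\alpha_j=\one\le h^j$. Next,
\[
\cA^lh^l=\one-\cL^jh^l+\cA^jh^l\le\one-\cL^jh^l+H\alpha_j.
\]
Hence $(\cL^j)^{-1}\cA^lh^l\le h^j-h^l+H\one\le2H\one$.

For part 2, let $u^+$ be the positive part of $u-\bar u$. If $u_i^+>0$, then $(\cL^ju^+)_i\le(\cL^j(u-\bar u))_i\le0$. If $u_i^+=0$, then $(\cL^ju^+)_i\le0$ because the off-diagonal entries are nonpositive. Applying $(\cL^j)^{-1}$ gives $u^+\le0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm1}}\label{ap2}

Fix $T$ in the interval of existence and let $Z_p=\max_{i,j}\|\zeta_{ij}\|_p$. We use $p=\infty$, and also $p=2$ when the plant is noise-free.

\emph{Step 1: Linear estimates.} From $\tilde y^j=(\cL^j)^{-1}\zeta^j$ we get $\|\tilde y_{ij}\|_p\le h_i^jZ_p$. Put $e_i=\tilde x_i-\tilde x_1$. Equation \eqref{xerr} and $\cL\one=0$ give
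\begin{align*}
\dot e_i&=A_ce_i-\sum_lF_l(\tilde y_{il}-\tilde y_{1l}),\\
\dot{\tilde x}_1&=A_o\tilde x_1-\sum_lF_l(\tilde y_{1l}+\nu_l)-\sum_mB_mK_me_m-\omega,\\
\dot\chi_i&=A_c\chi_i-\sum_lF_l(\zeta_{il}-a_{il}\tilde y_{il}).
\end{align*}
Since $A_c$ and $A_o$ are Hurwitz, variation of constants yields
\begin{align}
\|\tilde x_i\|_p+\|w_{ij}\|_p&\le c(\rho+HZ_p),\label{lin}\\
\|\chi_i\|_p&\le c\Big(\rho+Z_p+Z_p\sum_{l\in\cS}a_{il}h_i^l\Big).\notag
\end{align}
Now $f_{ij}=C_j\bar A\chi_i+a_{ij}w_{ij}$ and $H\ge1$. Define
\[
\beta^j=\one+H\alpha_j+\sum_{l\in\cS}\cA^lh^l,\qquad d^j=(\cL^j)^{-1}\beta^j.
\]
The preceding estimates and Lemma \ref{lem1} give
\begin{equation}\label{force}
\|f_{ij}\|_p\le c_1(Z_p+\rho)\beta_i^j,\qquad 0\le d^j\le2(q+1)H\one.
\end{equation}

\emph{Step 2: Pointwise bounds.} Since $\gamma_i\ge0$,
\begin{equation}\label{cubic}
|\zeta_{ij}|^3\le|v_{ij}|\le k_{ij}^{3/2}.
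\end{equation}
Where $v_{ij}\ne0$, it has the same direction as $\zeta_{ij}$. Thus \eqref{yerr} gives $\frac{d}{dt}|\zeta_{ij}|\le|f_{ij}|-(\cL^j[v^j])_i$. Differentiating $|v_{ij}|=\gamma_i|\zeta_{ij}|+|\zeta_{ij}|^3$, we obtain
\begin{equation}\label{point}
\frac{d}{dt}|v_{ij}|\le(\gamma_i+3\psi_{ij})\big(|f_{ij}|-(\cL^j[v^j])_i\big)+\dot\gamma_i|\zeta_{ij}|.
\end{equation}

Let $V=\max_{i,j}\|v_{ij}\|_\infty$ and suppose that $V>4R^3$. Then $Z_\infty,\rho\le V^{1/3}$ and $\dot\gamma_i|\zeta_{ij}|\le qV$. Whenever $|v_{ij}|\ge V/2$, \eqref{cubic} gives $\gamma_i+3\psi_{ij}\ge V^{2/3}/2$. At such times, \eqref{force}, \eqref{point} and $\beta^j\ge\one$ imply
\begin{equation}\label{strict}
\frac{d}{dt}|v_{ij}|<(\gamma_i+3\psi_{ij})\big(\Theta\beta_i^j-(\cL^j[v^j])_i\big),
\end{equation}
where $\Theta=(2c_1+2q+1)V^{1/3}$.

We claim that $|v_{ij}|<V/2+\Theta d_i^j$ on $[0,T]$ for all $i,j$. This holds initially, since $|v_{ij}(0)|\le2\rho^3$. At a first time of equality, say for the pair $(i,j)$,
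\[
(\cL^j[v^j])_i\ge\big(\cL^j(\tfrac V2\one+\Theta d^j)\big)_i\ge\Theta\beta_i^j.
\]
By \eqref{strict}, $|v_{ij}|$ has a negative derivative at that time, which is impossible.

The claim gives $V\le4(q+1)H\Theta$, so $V^{2/3}\le cH$. In every case, therefore, $V\le cR^3$ and $Z_\infty\le cR$. Together with \eqref{lin} and $\dot x=\bar Ax+\eta$, this proves part 1. It also excludes finite escape, since $\gamma_i$ grows at most linearly and $x$ solves a linear equation with bounded input. Part 2 follows from $\dot\gamma_i\le cR^2-\epsilon(\gamma_i-1)^2$.

\emph{Step 3: Integral bounds.} Let $\epsilon=0$ and let the plant be noise-free. Put $J_{ij}=\|v_{ij}\|_2$. Since $k_{ij}(t)\ge\int_0^t\psi_{ij}$,
\[
J_{ij}^2=\int_0^Tk_{ij}^2\psi_{ij}\,dt\ge\frac13\Big(\int_0^T\psi_{ij}\,dt\Big)^3.
\]
In particular,
\begin{equation}\label{third}
\|\zeta_{ij}\|_2\le2J_{ij}^{1/3}.
\end{equation}
The function $S_{ij}=\frac12\gamma_i\psi_{ij}+\frac14\psi_{ij}^2$ is nonnegative and satisfies
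\[
S_{ij}(0)\le\rho^4,\qquad \dot S_{ij}=v_{ij}^T\dot\zeta_{ij}+\tfrac12\dot\gamma_i\psi_{ij}.
\]
Insert \eqref{yerr}, integrate, and use $\int_0^Tv_{ij}^Tv_{mj}\,dt\le J_{ij}J_{mj}$. This gives
\begin{equation}\label{energy}
J_{ij}(\cL^jJ^j)_i\le\rho^4+J_{ij}\|f_{ij}\|_2+\frac12\int_0^T\dot\gamma_i\psi_{ij}\,dt.
\end{equation}

Let $\bar J=\max_{i,j}J_{ij}$ and suppose that $\bar J\ge R^3$. By Step 2 and \eqref{third}, the last integral is at most $cR^2Z_2^2\le c\bar J^{4/3}$. Also $\rho^4\le\bar J^{4/3}$. Hence \eqref{force} and \eqref{energy} show that
\[
(\cL^jJ^j)_i\le c_2\bar J^{1/3}\beta_i^j\quad\text{whenever }J_{ij}>\bar J/2.
\]
Apply part 2 of Lemma \ref{lem1} with $u=J^j$ and $\bar u=\frac12\bar J\one+c_2\bar J^{1/3}d^j$. It gives $\bar J\le\bar J/2+cH\bar J^{1/3}$. Thus $\bar J\le cR^3$ in every case, and
\[
\gamma_i(T)\le\rho^2+qZ_2^2\le cR^2.
\]

These bounds are independent of $T$, so the nondecreasing $\gamma_i$ converge. Each $\zeta_{ij}$ is square integrable and, by Step 2, has a bounded derivative. It therefore tends to zero. So does $\tilde y_{ij}$, and the stable equations in Step 1 give $\tilde x_i\to0$. \hfill$\Box$

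\subsection{Proofs of Theorems \ref{thm2} and \ref{thm3}}\label{ap3}

By symmetry, assume $r=x(0)>0$. Put
\[
E(t)=re^{at},\qquad \tau(t)=\frac1H\int_0^t\max_ik_i(t')\,dt'.
\]
The equations are
\begin{equation}\label{scalarloop}
\begin{aligned}
\dot x&=ax-b\hat x_s,\\
\dot{\hat x}_i&=(a-b-\ell)\hat x_i+\ell\hat y_i,\\
\dot{\hat y}_i&=-k_i\big((L\hat y)_i-a_{ij}x\big)+(a-b)\hat x_i.
\end{aligned}
\end{equation}
Steps 1 and 2 apply on any initial interval on which $|x|\le2E$.

\emph{Step 1: Propagation of the measurement.} In this step the $k_i\ge0$ are arbitrary continuous functions. Since $|a-b|\le a$ and $b\ge0$, the upper right derivatives satisfy
\begin{align*}
D^+|\hat x_i|&\le(a-\ell)|\hat x_i|+\ell|\hat y_i|,\\
D^+|\hat y_i|&\le-k_i\big((L[\hat y])_i-2a_{ij}E\big)+a|\hat x_i|.
\end{align*}
The off-diagonal coefficients of this linear system are nonnegative. Its subsolutions therefore stay below any supersolution that dominates them initially \cite{walter}.

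Setting all components equal to $2E$ gives one supersolution. Another is obtained by setting both components at node $i$ equal to $2E\theta_i$, where
\[
\theta_i=1-h_i/H+\tau\ge0.
\]
Indeed, $\dot\tau\ge0$ and
\[
-k_i\big((L\theta)_i-a_{ij}\big)=k_i(1/H-\tau a_{ij})\le\dot\tau.
\]
The estimates start at zero and $\theta_s=\tau$, so
\begin{equation}\label{prop}
|\hat x_i|,|\hat y_i|\le2E,\qquad |\hat x_s|,|\hat y_s|\le2E\tau.
\end{equation}
The first equation in \eqref{scalarloop} then gives
\begin{equation}\label{free}
|x(t)/E(t)-1|\le2b\int_0^t\tau(t')\,dt'.
\end{equation}

In Theorem \ref{thm3}, $x=E$ for all time. At $t=H/(4\bar k)$ we have $\tau\le1/4$, so $|\tilde x_s|\ge E/2$. This proves that theorem.

\emph{Step 2: Growth of the gains.} Now let the gains obey \eqref{law}. Here $w_i=(a-b)\hat x_i-ax+b\hat x_s$. By \eqref{scalarloop} and \eqref{prop}, there is $c_3$ such that
\begin{equation}\label{wbound}
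|w_i+\tfrac12\tilde y_i|<c_3E,\qquad |\dot w_i+\tfrac12w_i|<ac_3E.
\end{equation}
Differentiating $v_i=\gamma_i\zeta_i+\zeta_i^3$ gives the identity
\[
\dot v_i+\tfrac12v_i=(\gamma_i+3\psi_i)(\dot\zeta_i+\tfrac12\zeta_i)-\epsilon(\gamma_i-1)^2\zeta_i.
\]
Define $Q_i=v_i-w_i-\frac12\tilde y_i$. By \eqref{yerr}, $LQ=-\dot\zeta-\frac12\zeta$, and hence
\begin{equation}\label{Q}
\begin{aligned}
\dot Q_i={}&-(\gamma_i+3\psi_i)(LQ)_i-\epsilon(\gamma_i-1)^2\zeta_i\\
&-\dot w_i-\tfrac12w_i.
\end{aligned}
\end{equation}

Put $V_0=(\gamma_0+r^2)r$, so that $|v_i(0)|\le V_0$. We claim that $|Q_i|<V_0+c_3E$ for all $i$. This holds initially. Suppose that equality first occurs with $Q_i=V_0+c_3E$; the negative case is symmetric. Then $(LQ)_i\ge0$. By \eqref{wbound}, $v_i>0$, and so $\zeta_i>0$. Equation \eqref{Q} gives $\dot Q_i<ac_3E$. The right side is the derivative of $V_0+c_3E$, which contradicts the first occurrence of equality.

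It follows that $|v_i|\le V_0+2c_3E$. Moreover, $\psi_i^3\le v_i^2$ and $\frac{d}{dt}\gamma_i^3\le3\gamma_i^2\psi_i\le3v_i^2$. Integration gives
\[
\gamma_i^3\le\gamma_0^3+6V_0^2t+12c_3^2E^2/a.
\]
Consequently $k_i\le C_0(1+t)+cE^{2/3}$, where $C_0$ depends only on $r$ and $\gamma_0$. Integrating this bound once and twice yields
\begin{equation}\label{tau}
\tau(t)+b\int_0^t\tau\,dt'\le\frac{(1+b)C_0(1+t)^3+c_4E(t)^{2/3}}{H}.
\end{equation}

\emph{Step 3: Choice of the time.} Let $\delta=1/(16c_4)$, and define $T$ by $E(T)^{2/3}=\delta H$. This time grows like $\ln H$. Choose $H_0$ so that, for $H\ge H_0$,
\[
T\ge1,\qquad (1+b)C_0(1+T)^3\le H/16.
\]
The right side of \eqref{tau} is then at most $1/8$ on $[0,T]$. As long as $|x|\le2E$ and $t\le T$, \eqref{free} gives $\frac34E\le x\le\frac54E$. By continuity, this holds on all of $[0,T]$. From \eqref{prop},
\[
|\tilde x_s|\ge E/2,\qquad |\tilde y_s|\ge E/2\qquad\text{on }[0,T].
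\]
Since $E(T)=(\delta H)^{3/2}$, the bounds on $x(T)$ and $\tilde x_s(T)$ follow.

Row $s$ of $L^{-1}$ is nonnegative with sum $H$, and $\tilde y=L^{-1}\zeta$. Therefore
\[
\max_i\psi_i(T)\ge|\tilde y_s(T)|^2/H^2\ge\delta^3H/4.
\]
If $\epsilon=0$, the same argument in $L^2$ gives
\[
\max_i\gamma_i(T)\ge\frac1{4H^2}\int_{T-1}^TE^2\,dt\ge\frac{e^{-2a}\delta^3}{4}H.
\]
This proves Theorem \ref{thm2}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem2}}\label{ap4}

The continuous map $u\mapsto L^{-1}u^{1/3}$ preserves order and sends the box $\one\le u\le H^{1/2}h$ into itself. It has a fixed point $u$ there. Then $z=u^{1/3}$ solves \eqref{profile} and satisfies the upper bound.

Let $u'$ be another positive fixed point and put $\theta=\max_iu_i/u_i'$. Applying the map to $u\le\theta u'$ gives $u\le\theta^{1/3}u'$, so $\theta\le1$. By symmetry, $u=u'$.

Finally, concavity gives $u_i^{2/3}-t^{2/3}\ge\frac23u_i^{-1/3}(u_i-t)$ for $t\ge0$. Add these inequalities for $t=u_m$ with weights $a_{im}$, and for $t=0$ with weight $a_{ij}$. The result is
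\[
(Lz^2)_i\ge\tfrac23u_i^{-1/3}(Lu)_i=\tfrac23.
\]
Hence $z^2\ge\frac23h$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm4}}\label{ap5}

\emph{Step 1: Upper bounds.} Put $\xi=L\tilde x$. Then $\dot\xi_i=A_o\xi_i-F\zeta_i$, $f_i=CA\xi_i$ and $|\xi_i(0)|\le2\rho$. On any interval $[0,T]$,
\begin{equation}\label{local}
\|\xi_i\|_p+\|f_i\|_p\le c(\rho+\|\zeta_i\|_p),\qquad p=2,\infty.
\end{equation}
Let $U=z^3+\rho h+\rho^3\one$. Since $h\le\frac32z^2$,
\begin{equation}\label{super}
LU\ge z+\rho\one\ge U^{1/3}\ge\rho\one.
\end{equation}

For $\Theta\ge2$, we have $[v(0)]<\Theta U$. Consider a first time at which $|v_i|=\Theta U_i$ for some $i$. Up to that time, $|\zeta_i|\le(\Theta U_i)^{1/3}$. Using $\dot\gamma_i=\psi_i$ together with \eqref{point}, \eqref{local} and \eqref{super}, we find
\[
\frac{d}{dt}|v_i|\le(\gamma_i+3\psi_i)U_i^{1/3}(c\Theta^{1/3}-\Theta).
\]
For a sufficiently large plant constant $\Theta$, this is negative, so no such time exists. Thus $|\zeta_i|,|\xi_i|\le c(z_i+\rho)$. This bounds $\psi_i$, and $\tilde x=L^{-1}\xi$ gives the stated bound on $\tilde x_i$.

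Next, let $\Theta'=\max_iJ_i/U_i$ be attained at $i$, and suppose that $\Theta'\ge1$. Then $(LJ)_i\ge\Theta'U_i^{1/3}$ and $\rho\le J_i^{1/3}$. By \eqref{cubic}, $\int_0^T\psi_i^2\,dt\le J_i\|\zeta_i\|_2$. Hence \eqref{third}, \eqref{energy} and \eqref{local} give
\[
\Theta'U_i^{1/3}\le(LJ)_i\le cJ_i^{1/3}=c(\Theta'U_i)^{1/3}.
\]
So $\Theta'\le c$. At every node $m$, \eqref{third} now gives
\[
\gamma_m(T)\le\rho^2+4J_m^{2/3}\le c(z_m^2+\rho^2).
\]
This proves part 1.

\emph{Step 2: The constant $g_*$.} If $Au=\lambda u$ with $u\ne0$, then $(u,Cu)$ is an eigenvector of $M(0)$ for $\lambda$. Assumption \ref{as3} and continuity of eigenvalues give $g_*>0$.

Now let $g$ be complex, and let $(\varphi,\phi)$ be an eigenvector of $M(g)$ for an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Since $A_o$ is Hurwitz, $\phi\ne0$ and
\[
(\lambda+g)\phi=-CA(\lambda I-A_o)^{-1}F\phi.
\]
Thus $\operatorname{Re}g\le\kappa$. In other words,
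\begin{equation}\label{high}
M(g)\text{ is Hurwitz whenever }\operatorname{Re}g>\kappa,
\end{equation}
and so $g_*\le\kappa$.

\emph{Step 3: Lower bounds.} We use the following consequence of the center-stable manifold theorem.

\begin{lemma}[{\cite[Theorem 2]{lee}}]\label{lem3}
Let $X$ be an open subset of a Euclidean space, and let $\Phi:X\to X$ be $C^1$ with an everywhere non-singular Jacobian. Call a fixed point unstable if the Jacobian there has an eigenvalue of modulus greater than one. The points whose iterates converge to an unstable fixed point form a set of measure zero.
\end{lemma}

By \eqref{sep} and Theorem \ref{thm1}, every solution of \eqref{reduced} in $X=\{g>0\}$ exists for all $t\ge0$ and converges to an equilibrium $(0,0,g(\infty))\in X$. The time-one map satisfies the hypotheses of Lemma \ref{lem3}. The linearization of \eqref{reduced} at the limit is $\mathrm{diag}(M(g(\infty)),0)$. Hence $g(\infty)\ge g_*$ for almost every initial point in $X$, and in particular on a dense set.

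Take $P=(0,\phi_0,0)$ with $\phi_0\ne0$. Since $\dot g>0$ at $P$, every point of $X$ sufficiently close to $P$ lies on a forward orbit that starts in $\{g=0\}$ close to $P$. As $\phi_0$ may be arbitrarily small, there are solutions of \eqref{reduced} with $g(0)=0$, arbitrarily small $(\varphi(0),\phi(0))$, and $g(\infty)\ge g_*$.

Choose one for which \eqref{sep} has $\rho<\delta$. At some finite time, $\gamma_i>(1-\delta)g_*z_i^2$ for all $i$. By continuous dependence, these strict inequalities also hold for nearby initial errors and sufficiently small initial gains. The $\gamma_i$ are nondecreasing, so part 2 follows. Parts 1 and 2 and Lemma \ref{lem2} give \eqref{intrinsic}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm5}}\label{ap6}

\emph{Parts 1 and 2.} Freeze the gains at a positive diagonal matrix $\Gamma$. Triangularizing $\Gamma L$ shows that the spectrum of the error system is the union of the spectra of $M(\lambda)$ over the eigenvalues $\lambda$ of $\Gamma L$. For $\Gamma=\gamma I$, stability therefore requires $\gamma\lambda_1\ge g_*$. By \eqref{high}, it holds if $\gamma\lambda_1>\kappa$. This gives the bounds on $\gfix$.

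Apply Lemma \ref{lem3} to the time-one map of the adaptive error system on the set where all $\gamma_i>0$. By Theorem \ref{thm1}, every orbit converges to an equilibrium in this set. The linearization there consists of a zero block and the frozen system with $\Gamma=\mathrm{diag}(\gamma_i(\infty))$. For almost every initial point, it follows that $\lambda_1(\Gamma L)\ge g_*$. Inequality \eqref{cw} for $\Gamma L$, applied to the positive right eigenvector of $L$, gives
\[
\lambda_1(\Gamma L)\le\lambda_1\max_i\gamma_i(\infty).
\]

For \eqref{scalar} with $b=0$, we have $\kappa=a\ell/(\ell-a)$ and $\det M(g)=g(\ell-a)-a\ell$. This determinant is negative for $g<\kappa$, so $g_*=\kappa$. Part 1 is proved. Part 2 follows from it and \eqref{intrinsic}.

\emph{Part 3.} Taking $u=h$ in \eqref{cw} gives $\lambda_1H\ge1$. Let $G=L^{-1}$. Compare column $m$ of $G$ with $G_{mm}\one$ by part 2 of Lemma \ref{lem1}. This gives $G_{im}\le G_{mm}$, and hence
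\[
H\le\operatorname{tr}G\le N/\lambda_1.
\]

For $N=2n+1$, take the ring of Example 1 with the sensor at node 1, and add the edges $1\to i$ for $n+2\le i\le N$. These rows become $(Lu)_i=3u_i-u_{i-1}-u_1$. Put $u_1=1$ and
\[
u_i=\begin{cases}(4/3)^{i-2},&2\le i\le n+1,\\(4/3)^{2n-i},&n+2\le i\le N.\end{cases}
\]
The ratio $(Lu)_i/u_i$ equals 1 at node 2. It equals $1/4$ at node 1 and at nodes $3,\ldots,n+1$. At the remaining nodes it is $3-4/3-1/u_i\ge1/3$. So $\lambda_1\ge1/4$ by \eqref{cw}. Also $h_i-h_{i-1}=1$ for $3\le i\le n+1$, which gives $H\ge n$. Thus $\lambda_1H\ge(N-1)/8$.

\emph{Part 4.} The matrix $e^{-tL}$ is nonnegative with row sums at most one. If $L$ is symmetric, then
\begin{align*}
h_i=\int_0^\infty(e^{-tL}\one)_i\,dt
&\le\int_0^\infty\min\{1,\sqrt Ne^{-\lambda_1t}\}\,dt\\
&=(1+\tfrac12\ln N)/\lambda_1.
\end{align*}

For the example, take a complete binary tree of depth $D$, and join one additional sensing node to all its leaves. Consider vectors with value $u_l$ at depth $l$ and value $u_*$ at the sensing node. The entries of $Lu$ are
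\[
\begin{array}{ll}
2(u_0-u_1)&\text{at the root},\\
3u_l-u_{l-1}-2u_{l+1}&\text{at depth }0<l<D,\\
3u_D-u_{D-1}-u_*&\text{at the leaves},\\
2^D(u_*-u_D)&\text{at the sensing node}.
\end{array}
\]
The choice $u_l=2^{-l/2}$, $u_*=\sqrt2u_D$ gives $Lu\ge(3-2\sqrt2)u$, so $\lambda_1>1/6$. The choice $u_l=(D-l)/2$, $u_*=0$ gives $Lu\le\one$, so $h\ge u$ and $H\ge D/2$. Therefore $\lambda_1H\ge D/12$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{li} Z. Li, G. Wen, Z. Duan, and W. Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 4, 2015.

\bibitem{lv} Y. Lv, Z. Li, Z. Duan, and G. Feng, ``Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances,'' arXiv:1511.01331, 2015.

\bibitem{kim} T. Kim, D. Lee, and H. Shim, ``Decentralized design and plug-and-play distributed control for linear multi-channel systems,'' arXiv:2011.09735, 2020.

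\bibitem{duan} P. Duan, Y. Lv, G. Wen, and M. Ogorza{\l}ek, ``A framework on fully distributed state estimation and cooperative stabilization of LTI plants,'' arXiv:2309.12081, 2023.

\bibitem{cao} G. Cao and X. Yin, ``Distributed observer and controller design for linear systems: A separation-based approach,'' arXiv:2512.00393, 2025.

\bibitem{ssn} A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.

\bibitem{sun} Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, ``Distributed adaptive stabilization,'' \emph{Automatica}, vol. 129, 2021; arXiv:2105.14004.

\bibitem{townley} S. Townley, ``Topological aspects of universal adaptive stabilization,'' \emph{SIAM J. Control Optim.}, vol. 34, no. 3, 1996.

\bibitem{jo} A. Jadbabaie and A. Olshevsky, ``Scaling laws for consensus protocols subject to noise,'' arXiv:1508.00036, 2015.

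\bibitem{ap} D. G. Aronson and L. A. Peletier, ``Large time behaviour of solutions of the porous medium equation in bounded domains,'' \emph{J. Differential Equations}, vol. 39, 1981.

\bibitem{bk} H. Brezis and S. Kamin, ``Sublinear elliptic equations in $\mathbb{R}^n$,'' \emph{Manuscripta Math.}, vol. 74, 1992.

\bibitem{gv} A. Grigor'yan and I. Verbitsky, ``Pointwise estimates of solutions to semilinear elliptic equations and inequalities,'' \emph{J. Anal. Math.}, vol. 137, 2019.

\bibitem{bp} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{youla} D. C. Youla, J. J. Bongiorno, and C. N. Lu, ``Single-loop feedback-stabilization of linear multivariable dynamical plants,'' \emph{Automatica}, vol. 10, 1974.

\bibitem{af} D. Aldous and J. A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

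\bibitem{walter} W. Walter, \emph{Differential and Integral Inequalities}. Springer, 1970.

\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol. 176, 2019.

\end{thebibliography}

\end{document}
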